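# Shrinking a Cone Without Locking Takes n − Θ(log n) Auxiliary Edges in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cone shrinking methods for Non-negative Blind Source Separation (N-BSS) can lock before they reach the cone of the mixing matrix. We ask how many auxiliary edges the working cone needs so that a run without locking exists, starting from the positive orthant. For $n$ sources and $n$ observations, the worst-case answer is $n-\Theta(\log n)$: the number of edges must almost be doubled. The lower bound holds with high probability for random mixing matrices with a fixed density $p<1/2$ of continuously distributed non-zero entries. It covers every continuous motion of the cone that stays in the orthant and contains the mixing cone. If a fixed small $\ell_1$ error $\varepsilon$ is tolerated on each normalized column, the answer becomes $n-\Theta(\varepsilon n)$ for large $n$. The same estimates hold for the worst-case number of hidden states that a continuous-time Markov chain needs to implement a stochastic matrix. The doubling of the state space proposed by Owen, Kolchinsky and Wolpert is therefore asymptotically optimal.

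## I. INTRODUCTION

In the noiseless N-BSS model, the observations are

$$X=AS,\qquad A\in\mathbb R_+^{m\times n},\quad S\in\mathbb R_+^{n\times K}, \tag{1}$$

and both factors are unknown. The columns of $X$ lie in the cone $\mathrm{Span}^+(A)$ generated by the columns of $A$. Ouedraogo, Souloumiac, Jaïdane and Jutten [1] estimate this cone by starting from a larger one, such as the positive orthant, and moving one edge at a time towards the others. They report that the iteration can stop too early, which they call *locking before convergence*. They propose a rotation to unlock it, without a convergence guarantee. They also test their method with an overestimated number of sources.

These observations suggest a question. Can locking be avoided by giving the cone a few more edges than there are sources?

Two lines of work bear on this question. The first concerns non-negative factorizations. Incomparable supports obstruct the extraction of an elementary factor, a fact that goes back to the study of prime matrices by Richman and Schneider [2]. The set of factorizations of a matrix can be disconnected [3], can have isolated points [4], and can have essentially arbitrary topology [5]. These results do not say how far the inner dimension must be increased to join two given factorizations.

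The second concerns Markov chains. A continuously shrinking cone is a time-inhomogeneous Markov chain read backwards, and not every stochastic matrix arises from such a chain [6], [7], [8]. Owen, Kolchinsky and Wolpert [9] introduced the number of *hidden states* needed to implement a stochastic matrix. They showed that one is enough for deterministic maps. In general they bounded it in terms of the non-negative rank, so that doubling the state space always suffices. We know of no earlier example that needs more than one hidden state.

This paper closes that gap. About $\log_2 m$ of the $n$ obvious auxiliary edges can always be saved. For a typical sparse mixing matrix, no more than $O(\log m)$ can be saved.

Section II gives the definitions and the main results. Sections III and IV prove the upper and lower bounds. Section V allows an estimation error, Section VI treats Markov chains, and Section VII concludes.

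## II. GEOMETRICAL FOUNDATIONS OF SHRINKING WITH AUXILIARY EDGES

Throughout, $m\ge n\ge2$. A matrix is *stochastic* if it is non-negative and its columns sum to one. Rescaling the sources, we take $A=[a_1,\dots,a_n]$ stochastic. The columns of a matrix $U$ are called the *edges* of $\mathrm{Span}^+(U)$, even when some are redundant. The coordinate vectors are $e_1,\dots,e_m$.

### A. Definitions

**Definition 1: Shrinking Step.** A shrinking step replaces one column of a stochastic matrix $U$ by a convex combination of all its columns. Equivalently, $U\leftarrow UR$, where $R$ is stochastic and agrees with the identity outside one column.

**Definition 2: Run.** A run for $A$ with $h$ auxiliary edges is a finite sequence of shrinking steps on $m\times(m+h)$ stochastic matrices. The first matrix has $e_1,\dots,e_m$ among its columns, and $n$ columns of the last matrix are $a_1,\dots,a_n$. We denote the least possible $h$ by $h(A)$, and its maximum over stochastic $m\times n$ matrices by $H(m,n)$.

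**Definition 3: Deformation.** A deformation for $A$ with $h$ auxiliary edges is a continuous path $U(t)$, $0\le t\le1$, of $m\times(m+h)$ stochastic matrices. Its endpoints are as in Definition 2, and

$$\mathrm{Span}^+(A)\subseteq \mathrm{Span}^+(U(t))\quad\text{for all }t. \tag{2}$$

*Remarks:*

- Up to normalization, the matrices $R$ are the matrices $R_i$ of [1]. We also allow a zero diagonal entry, so that a redundant edge can be reused.
- We have $h(A)\le n$, since each $a_j$ can be written into its own auxiliary edge.
- A deformation need not shrink. It may rotate or enlarge the cone inside the orthant.
- For locally dominant sources, that is, when each source has a pure sample, (2) says exactly that the cone contains the data.

**Lemma 1:** A run yields a deformation with the same number of edges.

*Proof:* Consider a step from $u$ to $u'=\alpha u+w$, where $w$ is a non-negative combination of the other edges. Put $u(t)=(1-t)u+tu'$ and $\beta=1-t+t\alpha$. For $t<1$,

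$$u'=\frac{\alpha}{\beta}\,u(t)+\Big(1-\frac{t\alpha}{\beta}\Big)w,$$

and both coefficients are non-negative. Each interpolated cone thus contains the next cone of the run, hence the last one. ∎

### B. Main results

Let $\sigma(m)$ be the largest $s$ such that $\binom{s}{\lfloor s/2\rfloor}<m$. Then $\sigma(m)\ge\lfloor\log_2m\rfloor$. A stochastic matrix $\hat A$ is *within $\varepsilon$ of $A$* if $\|\hat a_j-a_j\|_1\le\varepsilon$ for every $j$.

**Theorem 1:** There is an absolute constant $C$ such that

$$n-C\ln m\;\le\;H(m,n)\;\le\;\max\{0,\;n-\sigma(m)\}. \tag{3}$$

In particular, $H(n,n)=n-\Theta(\log n)$. The bound $h(A)\ge n-C\ln m$ holds on a non-empty open set of strictly positive stochastic matrices of full column rank.

The lower bound follows from a stronger statement about typical matrices.

**Theorem 2:** Fix $0<p<1/2$. Let $B\in\mathbb R_+^{m\times n}$ have independent entries, each zero with probability $1-p$ and otherwise drawn from a density on $(0,\infty)$. Let $A$ be $B$ with normalized columns. There is a constant $C_p$ for which the following holds with probability tending to one as $m\to\infty$, uniformly in $n\le m$.

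The matrix $A$ is well defined, and there is $\varepsilon=\varepsilon(A)>0$ such that no $\hat A$ within $\varepsilon$ of $A$ has a deformation with fewer than $n-C_p\ln m$ auxiliary edges.

Because nearby matrices are included, infinite runs that reach $A$ only in the limit are also excluded. The next result treats a tolerance that does not depend on the matrix.

**Theorem 3:** Let $m=n$ and $0<\varepsilon\le1$.

1. Every stochastic $A$ is within $\varepsilon$ of some $\hat A$ with $h(\hat A)\le n-\lfloor\varepsilon n/4\rfloor$.
2. Let $q$ be a prime with $\nu=q^2+q+1\le n$. There is an explicit stochastic $A$ such that every deformation for any $\hat A$ within $\varepsilon$ of $A$ has at least $(1-16\varepsilon)\nu-11\nu^{3/4}$ auxiliary edges.

By the prime number theorem, one can take $\nu=(1-o(1))n$. For fixed $\varepsilon$ and large $n$, the worst case is therefore $n-\Theta(\varepsilon n)$.

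## III. A SUFFICIENT NUMBER OF AUXILIARY EDGES

### A. Construction of a run

We use Sperner's theorem [10]: in any list of more than $\binom{s}{\lfloor s/2\rfloor}$ subsets of an $s$-element set, one member is contained in another. The procedure below takes $A$ as input. It proves that a run exists, and is not a blind method.

**Algorithm 1**

1. Set $s=\min\{n,\sigma(m)\}$. Write $n-s$ columns of $A$ into $n-s$ auxiliary edges.
2. Let $J$ index the remaining columns and $W$ the $m$ coordinate edges. Set $Y=A_J$, so that $A_J=U_WY$. Denote the rows of $Y$ by $y_z$, $z\in W$.
3. While no row of $Y$ is zero, choose $k\ne l$ with $\operatorname{supp}y_k\subseteq\operatorname{supp}y_l$. Put $\theta=\min\{Y_{lj}/Y_{kj}:Y_{kj}>0\}$ and update simultaneously
$$u_k\leftarrow\frac{u_k+\theta u_l}{1+\theta},\qquad y_k\leftarrow(1+\theta)y_k,\qquad y_l\leftarrow y_l-\theta y_k.$$
4. Choose a zero row $z$ and an index $j\in J$. Overwrite $u_z$ with $a_j$. Remove $z$ from $W$ and $j$ from $J$, together with the corresponding row and column of $Y$.
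5. If $J$ is not empty, return to line 3.

**Proposition 1:** Algorithm 1 produces a run with $n-s$ auxiliary edges and at most $n+ms$ steps.

*Proof:* While $J$ is not empty, we maintain

$$A_J=U_WY,\qquad Y\ge0,\qquad |W|>\binom{|J|}{\lfloor |J|/2\rfloor}.$$

These hold initially. The inequality and Sperner's theorem provide the pair needed in line 3. That update preserves the product and the non-negativity of $Y$, and strictly reduces its number of non-zero entries. It is therefore executed at most $ms$ times in total.

Line 4 is a shrinking step, because each column of $Y$ sums to one. It decreases both $|W|$ and $|J|$ by one. The central binomial coefficients are strictly increasing for $|J|\ge1$, so the inequality persists. ∎

This proves the upper bound in (3).

### B. When no auxiliary edge is needed

**Proposition 2:** For $m\ge n\ge3$, $H(m,n)=0$ if and only if $m>\binom n{\lfloor n/2\rfloor}$.

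*Proof:* Proposition 1 gives sufficiency. Otherwise, choose $A$ whose row supports are $m$ distinct sets of size $\lceil n/2\rceil$, including the $n$ cyclic intervals of that size. No column of $A$ is a coordinate vector.

Suppose that a step on column $i$ takes $I_m$ to $R$, with $A=RY$ and $Y\ge0$. Row $i$ of $A$ is $R_{ii}y_i$, and row $l\ne i$ is $y_l+R_{li}y_i$. If $R_{li}>0$, the support of row $i$ is contained in that of row $l$, which is impossible. Hence $R=I_m$, and the orthant is locked. ∎

## IV. A NECESSARY NUMBER OF AUXILIARY EDGES

In a factorization of a sparse random matrix, each edge involves few observations or serves few sources. We show that edges of the first kind must account for almost all observations, or edges of the second kind for almost all sources. Passing from one situation to the other then takes almost $m+n$ edges.

Fix $p$ and $B$ as in Theorem 2, let $Z$ be the support of $B$, and set

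$$\eta=\frac{p-2p^2}{4},\qquad L=\lceil 2\eta^{-2}\ln m\rceil,\qquad D=\frac{10L}{\eta}.$$

### A. Two preliminary lemmas

**Lemma 2:** With probability tending to one, $B$ has no zero column and has the following properties.

- **(P1)** Its non-zero entries are algebraically independent over $\mathbb Q$.
- **(P2)** $Z$ contains no product of $L$ rows and $L$ columns. For all sets $T$ of rows and $T'$ of columns,
$$|Z\cap(T\times T')|\ge(p-\eta)|T||T'|-L(|T|+|T'|).$$
- **(P3)** For each set $T'$ of columns there is a set $E(T')$ of at most $2L$ rows such that any two distinct rows outside $E(T')$ are both non-zero in at most $(p^2+\eta)|T'|+L$ columns of $T'$. The same holds with rows and columns exchanged.

*Proof:* See Appendix A.

We fix such a matrix $B$ for the rest of this section.

**Definition 4: Deficiency.** Let $\mathcal R$ be a finite list of subsets of a finite set. Let $N(T)$ be the number of members that meet $T$. The Hall deficiency of $\mathcal R$ is

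$$\delta(\mathcal R)=\max_T\big(|T|-N(T)\big).$$

Adding or deleting a member changes $\delta$ by at most one. Enlarging members cannot increase it.

The exceptional rows in (P3) depend on the chosen columns, and conversely. The next lemma breaks this circle by providing one family of test sets that works, on average, against every exceptional set.

**Lemma 3:** There are sets $T_t$, $0<t<1$, decreasing in $t$, such that:

1. $N(T_t)\le|T_t|$ for every $t$.
2. $\int_0^1|T_t|\,dt\ge\delta(\mathcal R)$.
3. For every set $E$, $\int_0^1b_E(t)\,dt\le|E|$. Here $b_E(t)$ counts the members that meet $T_t$ and have at most one element outside $E$.

*Proof:* See Appendix B.

### B. A dichotomy for factorizations

Consider any non-negative factorization $B=UY$ with $r$ terms. Let $R_z$ be the support of column $z$ of $U$, and $C_z$ that of row $z$ of $Y$. Since $R_z\times C_z\subseteq Z$, (P2) gives $|R_z|<L$ or $|C_z|<L$.

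**Definition 5: Labelling.** A labelling declares each $z$ to be either a *row edge*, which requires $|R_z|<L$, or a *column edge*, which requires $|C_z|<L$. We write $\delta$ for the deficiency of the sets $R_z$ of the row edges, as subsets of $\{1,\dots,m\}$. We write $\delta'$ for that of the sets $C_z$ of the column edges, as subsets of $\{1,\dots,n\}$.

Taking all rows and all columns in Definition 4 gives

$$\delta+\delta'\ge m+n-r. \tag{4}$$

**Proposition 3:** Every labelling of every non-negative factorization of $B$ satisfies $\min\{\delta,\delta'\}\le D$.

*Proof:* Apply Lemma 3 to the row edges and to the column edges, obtaining sets $T_t$ and $T'_{t'}$. Put

$$\Lambda=\int_0^1|T_t|\,dt\ge\delta,\qquad \Lambda'=\int_0^1|T'_{t'}|\,dt'\ge\delta'.$$

Fix $t,t'$ and abbreviate $T=T_t$, $T'=T'_{t'}$. We count parameters, as is done for generic polygons in [11]. The entries of $B$ in $T\times T'$ are integer polynomials in the non-zero numbers $U_{iz}$, $i\in T$, and $Y_{zj}$, $j\in T'$. Only those $z$ whose rectangle $R_z\times C_z$ meets the block are involved. Comparing transcendence degrees and using (P1),

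$$|Z\cap(T\times T')|\le\sum_{z\text{ meeting }T\times T'}\big(|R_z\cap T|+|C_z\cap T'|\big). \tag{5}$$

At most $|T|$ row edges occur in this sum, and each has $|R_z|<L$. If $R_z$ has two elements outside $E(T')$, then (P3) gives $|C_z\cap T'|\le(p^2+\eta)|T'|+L$. For the other row edges we use $|C_z\cap T'|\le|T'|$. The row edges thus contribute at most

$$(p^2+\eta)|T||T'|+2L|T|+b_{E(T')}(t)\,|T'|.$$

Integrate first over $t$, with $T'$ fixed, and then over $t'$. By item 3 of Lemma 3, the result is at most

$$(p^2+\eta)\Lambda\Lambda'+2L(\Lambda+\Lambda').$$

The column edges obey the same bound, with the order of integration reversed. Combining (5) with (P2) gives

$$(p-\eta)\Lambda\Lambda'-L(\Lambda+\Lambda')\le2(p^2+\eta)\Lambda\Lambda'+4L(\Lambda+\Lambda').$$

Since $p-2p^2-3\eta=\eta$, this reads $\eta\Lambda\Lambda'\le5L(\Lambda+\Lambda')$. Hence $\min\{\Lambda,\Lambda'\}\le10L/\eta=D$. ∎

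### C. Separation of the orthant from the mixing cone

*Proof of Theorem 2:* Let $r=m+h$ with $0\le h<n-2D-1$. By (4) and Proposition 3, one of $\delta,\delta'$ is at most $D$ and the other exceeds $D+1$. Call a labelled factorization *outer* if $\delta\le D$, and *inner* otherwise.

*i. The type does not depend on the labelling.* Any two labellings are joined by changing one label at a time. After one change, the large deficiency still exceeds $D$, so it remains the large one.

*ii. The type is locally constant.* In any factorization sufficiently close to $(U,Y)$, the supports contain those of $(U,Y)$. A labelling of the nearby factorization is therefore also a labelling of $(U,Y)$. Both deficiencies are at least as large at $(U,Y)$, so the same one exceeds $D$.

*iii. The type depends only on $U$.* The set of $Y\ge0$ with $UY=B$ is convex, so ii applies.

*iv. The two ends have different types.* If $U$ contains $e_1,\dots,e_m$, label these as row edges. Then $\delta=0$ and $U$ is outer. If $U$ contains $a_1,\dots,a_n$, choose $Y$ so that the edge $a_j$ serves column $j$ alone, and label these as column edges. Then $\delta'=0$ and $U$ is inner.

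*v. The separation is stable.* Let $\mathcal C(A)$ be the set of stochastic $m\times r$ matrices whose cone contains $\mathrm{Span}^+(A)$. The factorizations of $B$ with stochastic $U$ form a compact set. By ii–iv, $\mathcal C(A)$ is the union of two non-empty disjoint compact sets $\mathcal C_{\rm out}$ and $\mathcal C_{\rm in}$. Let $\rho>0$ be their distance.

If $\hat A_k\to A$ and $U_k\in\mathcal C(\hat A_k)$, every limit point of $U_k$ lies in $\mathcal C(A)$, because the coefficient matrices are stochastic and hence bounded. For $\hat A$ close enough to $A$, every point of $\mathcal C(\hat A)$ is therefore within $\rho/3$ of $\mathcal C(A)$.

A deformation for such an $\hat A$ starts in $\mathcal C_{\rm out}$. If $\hat A$ is close enough to $A$, it ends within $\rho/3$ of $\mathcal C_{\rm in}$, as one sees by replacing each $\hat a_j$ by $a_j$. This contradicts continuity.

There are finitely many values of $h$, so one $\varepsilon$ serves for all of them. Finally, $2D+1\le C_p\ln m$ for a suitable $C_p$. ∎

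*Proof of Theorem 1:* The upper bound is Proposition 1. For large $m$, the lower bound follows from Lemma 1 and Theorem 2 with $p=1/4$. Every neighbourhood of the resulting matrix contains an open set of strictly positive stochastic matrices of full column rank. For the finitely many remaining $m$, increase $C$ until the bound is negative. ∎

*Remark:* Let $A$ be as above and let $S$ be locally dominant. Restricting a factorization of $X=AS$ to the pure samples gives, after rescaling, a factorization of $B$. By ii and iv, the exact non-negative factorizations of $X$ with $r$ terms form a disconnected set whenever $m\le r<m+n-C_p\ln m$. The factorizations $I_m\cdot X$ and $A\cdot S$, padded with zeros, lie in different components.

## V. TOLERANCE TO ESTIMATION ERRORS

*Proof of Theorem 3, item 1:* Put $s=\lfloor\varepsilon n/4\rfloor$. Let $T$ consist of the $s$ rows of $A$ with the smallest sums. Their total mass is at most $s$. Let $J$ consist of the $s$ columns with the least mass on $T$. Since $s\le n/2$, each of them has mass at most $2s/n\le\varepsilon/2$ on $T$.

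Set the block $T\times J$ to zero and renormalize the columns. The result $\hat A$ is within $\varepsilon$ of $A$. Write its columns outside $J$ into $n-s$ auxiliary edges. The edges $e_i$, $i\in T$, are no longer needed, and can be overwritten with the columns in $J$. ∎

Item 2 uses the incidence matrix of a projective plane, a classical hard instance for subtraction-free computation [12]. Its proof is given in Appendix C.

## VI. APPLICATION TO HIDDEN STATES OF MARKOV CHAINS

Let $A$ be an $n\times n$ stochastic matrix. Consider a Markov chain on $n$ visible and $h$ hidden states. Its transition matrices $M(s,t)$ are continuous and column-stochastic, with $M(t,t)=I$ and $M(s,u)=M(t,u)M(s,t)$.

The chain *implements $A$ within $\varepsilon$* if, from each visible state $j$ at time $0$, its law at time $1$ is within $\varepsilon$ of $a_j$ in $\ell_1$. We say that $h$ hidden states *suffice* for $A$ if such a chain exists for every $\varepsilon>0$. Implementation in a limiting sense is also the convention of [9].

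**Corollary 1:** The least number of hidden states that suffices for every $n\times n$ stochastic matrix lies between $n-C\ln n$ and $n-\sigma(n)$. For implementation within a fixed $\varepsilon\in(0,1]$, it lies between $(1-16\varepsilon-o(1))n$ and $n-\lfloor\varepsilon n/4\rfloor$.

*Proof:* Let $F=[I_n,e_1,\dots,e_1]$ have $n+h$ columns. Given a chain, put $U(t)=FM(1-t,1)$, and let $\hat A$ consist of the first $n$ columns of $U(1)$. Since $U(1)=U(t)M(0,1-t)$, this is a deformation for $\hat A$. The matrix $F$ does not increase $\ell_1$ distances, so $\hat A$ is within $\varepsilon$ of $A$. Theorems 2 and 3 give the lower bounds.

Conversely, a step matrix $R$ equals $\exp(t(R-I))$ for some $t\ge0$, or is the limit of these matrices as $t\to\infty$. Any product of step matrices is thus a limit of transition matrices of chains. Starting from $I_{n+h}$, overwrite the hidden columns with $e_1$ and perform the run of Proposition 1 or of Section V. Both have $h\ge1$. A spare column is therefore available at the end, and copying steps put the $n$ target columns into the visible positions in the required order. ∎

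## VII. CONCLUSION

A small overestimation of the number of sources cannot remove locking in general. In the determined case, a cone that shrinks from the orthant needs $2n-\Theta(\log n)$ edges in the worst case, and typical sparse mixing matrices need that many. For these matrices and locally dominant sources, a continuous unlocking procedure with fewer edges must at some time leave the orthant or let a data point out of the cone. The rotations of [1] may leave the orthant, so they are not excluded.

We have not determined the constant in front of the logarithm, or the typical behaviour at densities $p\ge1/2$.

## APPENDIX A: PROOF OF LEMMA 2

A zero column occurs with probability at most $m(1-p)^m$. Given $Z$, the non-zero entries have a joint density. There are countably many non-zero rational polynomials, so (P1) holds almost surely.

We use Hoeffding's inequality: a sum of $k$ independent Bernoulli variables exceeds its mean by $\eta k$ with probability at most $e^{-2\eta^2k}$, and likewise for the lower tail.

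*Property (P2).* Let $|T|=a\ge L$ and $|T'|=b\ge L$, so that $ab\ge L(a+b)/2$. The count $|Z\cap(T\times T')|$ differs from $pab$ by more than $\eta ab$ with probability at most $2m^{-2(a+b)}$. There are at most $m^{a+b}$ such blocks, and the sum over $a,b\ge L$ tends to zero. Since $p+\eta<1$, no such block is full. If $a<L$ or $b<L$, the right-hand side in (P2) is non-positive.

*Property (P3).* If $|T'|<L$, take $E(T')$ empty. If $|T'|=b\ge L$, call a pair of rows *heavy* if both are non-zero in more than $(p^2+\eta)b$ columns of $T'$.

For $L$ disjoint pairs, the total count is a sum of $Lb$ independent Bernoulli variables of mean $p^2$. All these pairs are heavy with probability at most $e^{-2\eta^2Lb}\le m^{-4b}$. There are at most $m^{2L+b}\le m^{3b}$ choices of the pairs and of $T'$, and $\sum_{b\ge L}m^{-b}\to0$.

With probability tending to one, no $T'$ therefore admits $L$ disjoint heavy pairs. Let $E(T')$ be the union of a maximal disjoint family of heavy pairs. Since $n\le m$, the same estimates apply with rows and columns exchanged. ∎

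## APPENDIX B: PROOF OF LEMMA 3

We use a balanced assignment in the sense of Hajek [13]. Discard the empty members. Let each remaining member $R_z$ distribute one unit of mass among its elements, and let $\ell_i$ be the total mass received by $i$. Put $\lambda_i=\max\{0,1-\ell_i\}$. By compactness, we can choose a distribution minimizing $\sum_i\lambda_i^2$.

Let $w_z=\max_{i\in R_z}\lambda_i$. The member $R_z$ sends mass only to elements with $\lambda_i=w_z$. Indeed, moving mass from $i$ to $i'$ changes the objective at rate $2(\lambda_i-\lambda_{i'})$, which cannot be negative at a minimum. Define

$$T_t=\{i:\lambda_i>t\}.$$

1. A member meets $T_t$ exactly when $w_z>t$, and it then sends all its mass into $T_t$. Each element of $T_t$ receives less than one. Hence $N(T_t)\le|T_t|$.

2. For every set $T$,
$$\int_0^1|T_t|\,dt=\sum_i\lambda_i\ge\sum_{i\in T}(1-\ell_i)\ge|T|-N(T).$$

3. The integral of $b_E$ is the sum of $w_z$ over the members with at most one element outside $E$. Take such a member with $w_z>0$. Each element to which it sends mass has total load $1-w_z$. It therefore sends at most $1-w_z$ outside $E$, and at least $w_z$ to elements of $E$ whose load is less than one. These elements receive at most $|E|$ in total. ∎

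## APPENDIX C: PROOF OF THEOREM 3, ITEM 2

The bound is negative for $\varepsilon>1/5$, so assume $\varepsilon\le1/5$.

Let $G$ be the $\nu\times\nu$ point–line incidence matrix of the projective plane over $\mathbb F_q$, and put $k=q+1$. Each line has $k$ points, and two lines share exactly one point. Take $A=\operatorname{diag}(G/k,\,I_{n-\nu})$.

The row and column sums of $G$ equal $k$, and $GG^T=qI+\mathbf 1\mathbf 1^T$. Thus $G-(k/\nu)\mathbf 1\mathbf 1^T$ has operator norm $\sqrt q$. The number $e$ of incidences between a set $T$ of points and a set $T'$ of lines therefore satisfies the usual mixing inequality

$$e\ge\frac{k|T||T'|}{\nu}-\sqrt{q|T||T'|}. \tag{6}$$

Let $U(t)$ be a deformation for $\hat A$ with $h$ auxiliary edges, and put $s=\lceil\nu^{3/4}\rceil$. If $h\ge\nu-s$ we are done, so assume $h<\nu-s$.

*i. Choice of a time.* An edge *holds* a line if it has mass at least $0.9$ on that line and all its coordinates are at most $0.6$. It holds the line *strictly* if both inequalities are strict. An edge that holds one line has mass at most $0.7$ on any other line.

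At time $0$, at most $h$ lines are held. At time $1$, the columns of $\hat A$ hold all the lines. Holding is a closed condition, so there is a first time $t^*>0$ at which at least $\nu-s$ lines are held. Strict holding is an open condition, so fewer than $\nu-s$ lines are held strictly at $t^*$.

At time $t^*$, select exactly $\nu-s$ held lines, including all strictly held ones, and select one holding edge for each. Let $T'$ be the set of the other $s$ lines. Write $\hat A=U(t^*)Y$ with $Y$ stochastic.

*ii. Counting edges.* Call an unselected edge $z$ *pointed* if it has mass at least $0.6$ on some point $\pi(z)$ of the plane. Let $T$ be the set of points that are not of the form $\pi(z)$.

Each of the last $n-\nu$ columns of $\hat A$ forces an edge with mass at least $0.9$ on the corresponding coordinate. These edges are distinct, unselected and not pointed. Hence there are at most $\nu+h\le2\nu$ pointed edges, and

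$$n+h\ge(\nu-s)+(\nu-|T|)+(n-\nu),\qquad\text{that is,}\quad h\ge\nu-s-|T|. \tag{7}$$

*iii. Counting mass.* Let $\mu$ be the mass of $\hat A$ on the $e$ incidences of $T\times T'$. Then $\mu\ge e/k-\varepsilon s$.

For $j\in T'$, call the pair $(z,j)$ *accurate* if edge $z$ has mass more than $0.9$ on line $j$. The column $\hat a_j$ has mass at most $\varepsilon/2$ off line $j$. The coefficients $Y_{zj}$ of its inaccurate pairs therefore sum to at most $5\varepsilon$. All inaccurate pairs together contribute at most $5\varepsilon s$ to $\mu$.

If $(z,j)$ is accurate, then $z$ is unselected, since a selected edge has mass at most $0.7$ on $j$. As $j$ is not strictly held, $z$ is pointed and $\pi(z)$ lies on $j$.

For each $z$ occurring in an accurate pair, let $j(z)$ maximize $Y_{zj}$ among its accurate pairs. The lines through $\pi(z)$ are disjoint away from $\pi(z)$, and $\pi(z)\notin T$. The accurate pairs of $z$ thus contribute at most $Y_{z,j(z)}$ to $\mu$.

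The cells $(\pi(z),j(z))$ number at most $2\nu$ and lie in the columns of $T'$. Summing $\hat A$ over the distinct cells gives

$$0.6\sum_zY_{z,j(z)}\le\frac{2\nu}{k}+\varepsilon s.$$

Together these estimates give

$$\frac ek\le 6\varepsilon s+\frac53\Big(\frac{2\nu}k+\varepsilon s\Big)\le8\varepsilon s+\frac{4\nu}{k}. \tag{8}$$

*iv. Conclusion.* Put $x=|T|s/\nu$. By (6),

$$\frac ek\ge x-\sqrt{\frac{x\nu}{k}}\ge \frac x2-\frac{\nu}{2k}.$$

With (8), this gives $x\le16\varepsilon s+9\nu/k$. Since $k\ge\sqrt\nu$ and $s\ge\nu^{3/4}$, we obtain $|T|\le16\varepsilon\nu+9\nu^{3/4}$. Substituting in (7) and using $s\le2\nu^{3/4}$,

$$h\ge(1-16\varepsilon)\nu-11\nu^{3/4}.\qquad∎$$
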